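# A Short Proof of Generalization for Parsers Augmented with a Novel Production

Claude

*Autonomous unpublished manuscript*

## Abstract

A grammar-based parser can be taught a new concept by giving it one more production. Dan, Bastani and Roth (2021) bound the error of the resulting parser by measuring how the new production shifts the distribution of the parser's decisions. We give a proof that never considers the shifted distribution. Unless the old parser makes a wrong decision or looks up the new production, the learned and true parsers, with and without that production, all perform the same computation. A union bound finishes the proof. The argument also improves the bound from $K^3|V|^3(\epsilon+K^3|R|\alpha)$ to $\binom{K+1}{3}(|V|^3\epsilon+\alpha)$, where the coefficient of $\alpha$ is asymptotically optimal.

## 1 Introduction

One attraction of symbolic models is that they can be edited. If a learned parser is organized around a grammar, then a novel concept can be inserted as a production, with no retraining. The difficulty is that the edit creates new constituents. The parser then faces decisions that it never faced before, and on which its past accuracy says nothing.

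Dan et al. (2021) give a guarantee for this situation. Consider sentences of length $K$ and a grammar with nonterminals $V$ and productions $R$. Suppose that the learned model misjudges the productions it encounters with probability at most $\epsilon$, and that the novel production applies at any given position with probability at most $\alpha$. Their main theorem bounds the error of the augmented parser by

$$K^3|V|^3(\epsilon+K^3|R|\alpha). \tag{1}$$

Most of their proof goes into comparing the distributions of productions encountered before and after the edit.

We show that this comparison is unnecessary. The augmented parser can be wrong on a sentence only if one of two events occurs when that sentence is parsed *without* the novel production:

- **Mistake:** The learned parser looks up a production and gets the wrong answer.
- **Hit:** The true parser looks up the novel production.

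Each hypothesis of the theorem directly bounds the probability of one of these events. This yields a short proof of a bound stronger than (1) (Section 3 and Appendix A). Section 4 shows that our dependence on $\alpha$ is tight. It also shows that the printed statement of (1) needs two small corrections when the right-hand side of the novel production starts with a terminal.

**Example.** Suppose that the true grammar has only the production $S\to cc$, and that the learned model also wrongly accepts $S\to Ac$. On the sentence $abc$, this error is invisible, since no $A$ is ever built. Once we add $A\to ab$, the parser builds an $A$, looks up $S\to Ac$, and wrongly accepts. However, the old run already looked up $A\to ab$ and rejected it. Thus, we can charge the error to a hit without examining anything the parser does afterwards.

## 2 Related Work

**Generalization of compositional models.** The closest work is Dan et al. (2021), from which we take the model, the algorithm and the hypotheses. We know of no other proof of their theorem. They (i) convert production error into parsing error by counting lookups, (ii) bound the $\ell_1$ distance between the old and new production distributions, using an induction on differences of chart indicators, a comparison of normalized distributions and a union bound, and (iii) change measure. We keep their count and their union bound, and prove both below. We need no shifted distribution, distance estimate or change of measure. Related analyses of learned automata (Dan et al., 2022) and neural module networks (Xu et al., 2021) also bound the total variation shift in the inputs to a component.

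**Identical-until-bad arguments.** Two computations that coincide unless a bad event occurs have different outputs with at most the probability of that event. This principle is standard in cryptography (Shoup, 2006; Bellare and Rogaway, 2006). Analyses of imitation learning similarly follow the learner until its first mistake (Ross and Bagnell, 2010). Dan et al. (2021) use the principle implicitly in step (i), to compare the learned and true parsers. Our contribution is to apply it to all four parsers at once.

## 3 Generalization Bounds

We first recall the setting of Dan et al. (2021), and then state our results.

### 3.1 Problem Formulation

Let $C^*=(V,\Sigma,R,S)$ be a context-free grammar whose productions have the form $A\to BD$, with $A\in V$ and $B,D\in V\cup\Sigma$. Adding a novel production $\tilde r=\tilde A\to\tilde B\tilde D$ to $R$ gives a grammar $\tilde C^*$. Sentences $x=\sigma_1\cdots\sigma_K$ are drawn from a distribution $\mathcal P$ on $\Sigma^K$, and the target classifier is $\tilde f^*(x)=\mathbb 1(x\in L(\tilde C^*))$. We take $K\ge2$, since no grammar of this form generates a shorter sentence.

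A *split* is a triple $(i,k,j)$ with $1\le i\le k<j\le K$. Splits correspond to three-element subsets $\{i,k+1,j+1\}$ of $\{1,\dots,K+1\}$, so their number is

$$N=\binom{K+1}{3}\le\frac{K^3}{6}.$$

### 3.2 Grammar-Based Approach

**Model.** A model $\psi$ labels each possible production with $0$ or $1$. On input $x$, the CYK parser fills in a *chart*, starting from $V^{i,i}_{\psi,x}=\{\sigma_i\}$. At split $(i,k,j)$, it *looks up* the labels of the productions

$$\big\{A\to BD \;\big|\; A\in V,\ B\in V^{i,k}_{\psi,x},\ D\in V^{k+1,j}_{\psi,x}\big\}. \tag{2}$$

For $i<j$, the cell $V^{i,j}_{\psi,x}$ consists of the left-hand sides of those productions in (2) that have label $1$, over all $i\le k<j$. The output is $f_\psi(x)=\mathbb 1(S\in V^{1,K}_{\psi,x})$. We write $R_{\psi,x}$ for the union of the sets (2) over all splits.

By the correctness of CYK (Younger, 1967), $f_\psi(x)=1$ exactly when $S$ derives $x$ using productions labeled $1$. In particular, if $\phi^*$ and $\tilde\phi^*$ are the indicators of $R$ and $R\cup\{\tilde r\}$, then $f_{\tilde\phi^*}=\tilde f^*$.

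**Algorithm.** Given a learned model $\phi$, the algorithm sets the label of $\tilde r$ to $1$ and leaves all other labels unchanged. We call the result $\tilde\phi$.

### 3.3 Theoretical Analysis

**Bounded error assumption.** Draw $x\sim\mathcal P$, and then draw $r$ uniformly from $R_{\phi,x}$, which is nonempty since $K\ge2$. For $\epsilon\ge0$, the model $\phi$ is *$\epsilon$-correct* if

$$\mathbb P[\phi(r)\ne\phi^*(r)]\le\epsilon.$$

**Bounded shift assumption.** For $\alpha\ge0$, the production $\tilde r$ is *$\alpha$-bounded* if every split $(i,k,j)$ satisfies

$$\mathbb P\big[\tilde B\in V^{i,k}_{\phi^*,x}\ \wedge\ \tilde D\in V^{k+1,j}_{\phi^*,x}\big]\le\alpha. \tag{3}$$

By (2), this event says precisely that the true parser looks up $\tilde r$ at that split.

**Identical runs.** A run of the parser depends only on the labels that it reads.

**Lemma 1.** *If $\chi$ agrees with $\psi$ on $R_{\psi,x}$, then $R_{\chi,x}=R_{\psi,x}$ and $f_\chi(x)=f_\psi(x)$.*

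See Appendix A.1 for the proof.

**Main result.** The two assumptions contribute separately to the error.

**Theorem 1.** *For any $\epsilon$-correct $\phi$ and any $\alpha$-bounded $\tilde r$,*

$$\mathbb P_{x\sim\mathcal P}\big[f_{\tilde\phi}(x)\ne\tilde f^*(x)\big]\le N\big(|V|^3\epsilon+\alpha\big).$$

Appendix A.2 contains the proof. To compare with the original theorem, note that Dan et al. print the range in (3) as $i<k<j$, although their proof uses $i\le k<j$, as we do. The following corollary accounts for both.

**Corollary 1** (Theorem 1 of Dan et al., 2021). *Let $\phi$ be $\epsilon$-correct. The error of $f_{\tilde\phi}$ is at most $K^3|V|^3(\epsilon+K^3|R|\alpha)$ in each of the following cases:*

*(a) $R\ne\varnothing$, and (3) holds for all $i\le k<j$.*

*(b) $\tilde B$ is a nonterminal, and (3) holds for all $i<k<j$.*

The deduction is in Appendix A.3. Thus, when $\tilde B$ is a nonterminal, the original theorem holds exactly as printed. When $\tilde B$ is a terminal, it holds under (a), and Section 4.1 shows that it is false if we omit either the splits with $k=i$ or the condition $R\neq\varnothing$.

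## 4 Examples

The examples in this section show the limits of the results. They are not used in the proofs.

### 4.1 The Boundary Cases

Take the example from Section 1, with $V=\{S,A\}$, $\tilde r=A\to ab$, and $\mathcal P$ concentrated on $abc$. Before the edit, the parser looks up only productions with right-hand side $ab$ or $bc$, and it correctly rejects them, so $\epsilon=0$. After the edit, its error is $1$.

Since $\tilde B=a$ lies in no cell $V^{i,k}_{\phi^*,x}$ with $i<k$, omitting the splits with $k=i$ would allow $\alpha=0$. Then (1) would equal $0$, so these splits are needed.

Next, delete $S\to cc$ from both $R$ and the learned model. We still have $\epsilon=0$ and error $1$. However, now $|R|=0$, so (1) equals $0$ for every $\alpha$. Thus, (1) needs $R\ne\varnothing$, although Theorem 1 does not.

### 4.2 Tightness

Let $K\ge5$, $V=\{S,B,E\}$, $\tilde r=S\to BB$, and

$$R=\{B\to ab,\ \ B\to aE,\ \ E\to cb,\ \ E\to cE\},$$

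so that $B$ derives exactly the strings $ac^tb$ with $t\ge0$. Let $\phi$ be the indicator of $R\cup\{S\to cS,\ S\to Sc\}$. Let $\mathcal P$ be uniform on the $m=\binom{K-1}{3}$ sentences

$$c^s\,(ac^tb)\,(ac^ub)\,c^v,\qquad s,t,u,v\ge0,\quad s+t+u+v=K-4.$$

Under $\phi$, the symbol $S$ never enters the chart. Hence the two spurious productions are never looked up, and $\epsilon=0$. On each sentence, the true parser looks up $\tilde r$ at exactly one split, and this split determines the sentence. Hence we can take $\alpha=1/m$.

The augmented parser accepts all $m$ sentences, whereas $\tilde C^*$ generates only the $K-3$ sentences with $s=v=0$. Its error is therefore

$$(m-K+3)\,\alpha=(1-O(1/K))\,N\alpha,$$

which asymptotically matches Theorem 1.

## 5 Conclusion

The guarantee of Dan et al. (2021) follows from two events defined before the grammar is edited: a wrong label is read, or the novel production is looked up. Bounding them separately removes the need to analyze the distribution shift. It also reduces the price of the novel production from $K^6|V|^3|R|\alpha$ to $\binom{K+1}{3}\alpha$, which does not depend on the size of the grammar.

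## A Proofs

### A.1 Proof of Lemma 1

We show that the two charts are equal by induction on $j-i$. The cells with $i=j$ depend only on $x$. If all shorter cells agree, then at each split $(i,k,j)$ the two parsers look up the same productions (2). These lie in $R_{\psi,x}$, so they receive the same labels, and $V^{i,j}_{\chi,x}=V^{i,j}_{\psi,x}$. The chart determines both the lookups and the output. □

### A.2 Proof of Theorem 1

Let $Q=R_{\phi,x}$, and define the events

$$\mathsf{Mistake}=\{\phi(r)\ne\phi^*(r)\text{ for some }r\in Q\},\qquad \mathsf{Hit}=\{\tilde r\in R_{\phi^*,x}\}.$$

Suppose that neither occurs. Then $\phi$ and $\phi^*$ agree on $Q$, so $Q=R_{\phi^*,x}$ by Lemma 1, and hence $\tilde r\notin Q$. Augmentation changes only the label of $\tilde r$, so both $\tilde\phi$ and $\tilde\phi^*$ agree with $\phi^*$ on $Q$. By Lemma 1 again,

$$f_{\tilde\phi}(x)=f_{\phi^*}(x)=f_{\tilde\phi^*}(x)=\tilde f^*(x).$$

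The error is therefore at most $\mathbb P[\mathsf{Mistake}]+\mathbb P[\mathsf{Hit}]$.

Every cell has at most $|V|$ elements, so $|Q|\le N|V|^3$ by (2). When $\mathsf{Mistake}$ occurs, a uniform element of $Q$ is thus mislabeled with probability at least $1/(N|V|^3)$. Since $\phi$ is $\epsilon$-correct, $\mathbb P[\mathsf{Mistake}]\le N|V|^3\epsilon$.

Finally, $\mathsf{Hit}$ is the union of the $N$ events in (3), so $\mathbb P[\mathsf{Hit}]\le N\alpha$. □

*Remark.* Dan et al. define $\epsilon$-correctness using $R_{\phi,x}$, but also describe it informally in terms of the true parser's lookups. For that reading, the same proof applies with $Q=R_{\phi^*,x}$ from the start.

### A.3 Proof of Corollary 1

In case (a), apply Theorem 1 and use $N\le K^3$ and $|V|,|R|\ge1$.

In case (b), the event in (3) is impossible for $k=i$, since $V^{i,i}_{\phi^*,x}$ contains only a terminal. If $R\ne\varnothing$, we are therefore in case (a). If $R=\varnothing$, then no cell of the true chart contains a nonterminal, so $\tilde r$ is $0$-bounded, and Theorem 1 bounds the error by $K^3|V|^3\epsilon$. □
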